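# Hyperplane Votes Can Tolerate $(n/k)\ln(hk/n)$ Corrupt Features and No Network with One Hidden Layer Can Tolerate More

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many arbitrarily corrupted features a vote of hyperplanes can withstand. Suppose there are $n$ features and each of $h$ hypotheses uses $k$ of them. Mesterharm, Izmailov, Alexander and Tsang showed that $(\ln 2)n/k$ corrupt features are enough to reach half of the hypotheses, and their guarantees stop there. We show that, over a wide range of parameters, the true limit for hyperplanes is $(1+o(1))(n/k)\ln(hk/n)$. An unweighted majority vote attains this limit. No network with one hidden layer exceeds it, whatever its weights and activation functions. The reason is that every such network that resists $l$ corrupt features can be replaced, on uncorrupted data, by a weighted vote whose hypotheses each use $O((n/l)\log h)$ features.

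## 1 Introduction

In this paper, we study classifiers whose test instances are attacked by an adversary that overwrites $l$ of the $n$ features with any real values. Mesterharm et al. [1] defend against this adversary with a majority vote in which each hypothesis sees only $k$ features. Their error bound writes off every hypothesis that sees a corrupt feature, so it needs more than half of the hypotheses to be untouched. They prove that no choice of feature subsets guarantees this once $l\ge(\ln 2)n/k$.

Two remarks in [1] lead to our results. The first is that writing off corrupt hypotheses is justified for hyperplanes on $\mathbb R^n$. This is correct for one hyperplane, and for hyperplanes on disjoint features. When hyperplanes share a feature, however, the adversary must give all of them the same corrupt value. The second remark is a suggestion that resistance to this adversary is connected to the accuracy of subspace methods on uncorrupted data.

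We show that the first remark can fail by an unbounded factor. We construct a majority vote of $h$ hyperplanes, each using $k$ features, that tolerates
$$(1-o(1))\,\frac nk\,\ln\frac{hk}{n}$$
corrupt features. For example, take $h=n$, the size of a full group in the modulus method of [1]. The tolerance is then about $(n/k)\ln k$, and the vote is correct even though almost all of its hypotheses are corrupt. The idea is to arrange the hyperplanes in pairs that agree on uncorrupted instances and are pushed in opposite directions by a corruption.

Our main theorem shows that this is optimal, including the leading constant, and it proves a form of the suggested connection. It applies to any sum of $h$ functions of linear forms, which includes every neural network with one hidden layer. Choose any $l-2\log_2h$ features. We show that all hypotheses using those features can be deleted, and the others adjusted, without changing any resistant prediction in a given bounded region. For votes of hyperplanes the resulting limit is easy to see, because a huge corruption saturates them. The difficulty is with activations that grow or oscillate and can cancel one another. We assume nothing about their growth or continuity.

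There has been much work on certified defenses since [1], notably randomized ablation [2, 3] and feature partitions [4, 5]. These certificates also allow a corrupt hypothesis to vote arbitrarily, so they share the $O(n/k)$ limit. Delgosha et al. [6] obtain resistance on Gaussian mixtures by truncating a linear classifier. The closest work on attacks is that of Shamir et al. [7], who saturate hyperplanes along sparse directions and explain why typical networks fall to a few unbounded changes. Their analysis concerns weights in general position, while ours covers all weights. Laws of robustness [8, 9] also relate size to resistance, but they measure it by the Lipschitz constant.

Our proofs borrow several tools. Separating functions of linear forms by finite differences is classical [10]. Lemma 1 strengthens a halving argument used in partial identification [11], and Lemma 2 is an argument of Forbes and Shpilka [12]. Our instances are Reed–Solomon codewords, used as in secret sharing [13]. The count in Lemma 4, for checks that hold exactly, follows from the optimal list decodability of generic Reed–Solomon codes [14]. We need it for approximate checks and prove it directly. Lemma 5 uses sample compression [15].

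## 2 Adversarial Voting Problem

Instances lie in $\mathbb R^n$ and there are $d$ labels. An *$l$-corruption* of $x$ is a point $x+z$ with $\|z\|_0\le l$. For a set $K$ of features, $\mathbb R^K$ is the space of vectors supported on $K$, and $w|_K$ is the restriction of $w$ to $K$. We write $|x|$ for the Euclidean norm.

A *network with $h$ hypotheses* is a function
$$F(x)=b+\sum_{j=1}^h\varphi_j(w_j\cdot x),$$
where $b\in\mathbb R^d$ and each $\varphi_j:\mathbb R\to\mathbb R^d$ is Borel and bounded on bounded sets. Hypothesis $j$ *uses* the features in the support of $w_j$. The network predicts the label with the strictly largest score. A tie counts as an error, as it does in the loss function of [1]. For labels $\pm1$ we use a real score and predict its sign. A majority vote of hyperplanes is the case where $b=0$ and each $\varphi_j$ is a threshold function with values $\pm1$.

An instance is *$l$-stable* if $F$ predicts the same label on all of its $l$-corruptions. We say that $F$ *tolerates* $l$ corrupt features if it has two $l$-stable instances with different predictions. This is the least one can ask, since otherwise the adversary can force an error on every instance outside one class. Our constructions will be stable and correct on every instance of their problems.

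The fraction of $k$-subsets that miss $l$ given features is $q=\binom{n-l}{k}/\binom nk$. In the notation of [1] this is $1-r$. Writing $q=\prod_{i<l}(1-k/(n-i))$ gives, for $n>l+k$,
$$\exp\Big(-\frac{lk}{n-l-k}\Big)\le q\le\exp\Big(-\frac{lk}{n}\Big).\tag{1}$$
Our theorems hold for finite parameters. Asymptotic statements refer to $\lambda=\ln(hk/n)$ and the range
$$k=o(n),\qquad \lambda\to\infty,\qquad \ln\ln k=o(\lambda),\qquad \lambda=o(k).\tag{2}$$
This range includes $h=n$ whenever $k\to\infty$ and $k=o(n)$.

## 3 Bounds for Arbitrary Networks

In this section, we show that a resistant network reduces to its hypotheses with few features. We begin with two lemmas that let the adversary tell hypotheses apart using $O(\log h)$ features.

### 3.1 Isolating a Hypothesis

**Lemma 1.** *Let $w_1,\dots,w_m$ be nonzero, pairwise nonparallel vectors. After reordering and rescaling them, there are sets $I_j$ with $|I_j|\le1+\log_2m$ and vectors $v_j\in\mathbb R^{I_j}$ such that*

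*(i) $w_j\cdot v_j=1$, and $|w_i\cdot v_j|<1$ for $i\ne j$;*

*(ii) for $i>j$, the vector $w_i|_{I_j}$ is not a nonzero multiple of $w_j|_{I_j}$.*

**Proof:** Group the vectors by their first nonzero coordinate $f$, and scale them so that $w[f]=1$. Let $W$ be a nonempty subset of group $f$. We claim that $W$ can be ordered, and its members given sets $I_j\ni f$ of size at most $1+\log_2|W|$ and vectors $u_j\in\mathbb R^{I_j}$, so that within $W$
$$w_i\cdot u_i>w_i\cdot u_j\quad(i\ne j),\qquad w_i|_{I_j}\ne w_j|_{I_j}\quad(i>j).$$

If $|W|=1$, take $I=\{f\}$ and $u=0$. Otherwise pick a coordinate $f'$ that is not constant on $W$, and a number $\tau$ strictly between two of its consecutive values. Let $g=\pm(e_{f'}-\tau e_f)$, where $e_f$ denotes a coordinate vector. The sign of $w\cdot g$ splits $W$ into nonempty parts $W_+$ and $W_-$. Choose the sign of $g$ so that $|W_+|\le|W|/2$.

Apply induction to both parts and list $W_+$ first. For each $j\in W_+$, add $f'$ to $I_j$ and add $Rg$ to $u_j$. The inequalities inside each part are unchanged, and those between the parts hold for large $R$. Only sets in the smaller part have grown, so the size bound holds. Coordinate $f'$ distinguishes each member of $W_+$ from all of $W_-$. This proves the claim.

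Now list the groups by increasing $f$. Choose positive numbers $R_f$ with $R_{f'}\max_i|w_i[f']|<R_f$ whenever $f<f'$. For $j$ in group $f$, put $v_j=R_fe_f+\epsilon u_j$. For small $\epsilon>0$ we have $|w_i\cdot v_j|<w_i\cdot v_i$ for all $i\neq j$. Between different groups this already holds at $\epsilon=0$, and within a group it follows from the claim.

To check (ii), let $j$ be in group $f$. A vector in a later group vanishes at $f\in I_j$, so it is not a nonzero multiple of $w_j$ on $I_j$. Within the group the multiple would have to be 1, which the claim excludes. Finally, dividing each $w_i$ by $w_i\cdot v_i$ gives (i) and preserves (ii). $\square$

**Lemma 2.** *Let $P(x)=b+\sum_{j=1}^hp_j(w_j\cdot x)$, where the $p_j$ are real polynomials of degree less than $h$. If $P$ is not constant, then it is not constant on $\mathbb R^I$ for some $I$ with $|I|\le2\log_2h$.*

**Proof:** The polynomial $P$ and all of its partial derivatives lie in the span of $1$ and the functions $p_j^{(a)}(w_j\cdot x)$ with $0\le a\le h-2$. This span has dimension at most $h^2$. Let $I$ be the set of variables in the lexicographically leading monomial of $P$. For each $J\subseteq I$, differentiate $P$ once in every variable of $J$. The resulting polynomials have distinct leading monomials, so $2^{|I|}\le h^2$. The leading monomial of $P$ survives when the variables outside $I$ are set to zero. $\square$

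### 3.2 Deleting Hypotheses

We need one result from approximation theory. Write $\|\psi\|_1=\int_{-1}^1|\psi|$ and $\Delta_\tau\psi(t)=\psi(t+\tau)-\psi(t)$. Let $\rho(\psi)$ be the distance in this norm from $\psi$ to the polynomials of degree less than $h$. Whitney's theorem, with the standard scaling inequality for moduli of smoothness [16, Ch. 6 §4 and Ch. 2 §7], states that for $0<\tau_0<2/h$ and every integrable $\psi$,
$$\rho(\psi)\le C(h,\tau_0)\sup_{0<\tau\le\tau_0}\int_{-1}^{1-h\tau}|\Delta_\tau^h\psi(t)|\,dt.\tag{3}$$

**Theorem 1.** *Let $F$ be a network with $h\ge2$ hypotheses, let $L$ be a set of features, and assume $l\ge|L|+2\log_2h$. For every bounded set $D\subset\mathbb R^n$ there is a network*
$$G(x)=b'+\sum_{j:\ w_j|_L=0}\psi_j(w_j\cdot x)$$
*that makes the same prediction as $F$ at every instance of $D$ that is $l$-stable for $F$.*

**Proof:** The plan is to average $F$ over random corruptions. The average will equal $G$ up to an error, and stability will force the error to be smaller than the average itself.

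Absorb hypotheses with $w_j=0$ into $b$, and merge hypotheses with parallel weights. Apply Lemma 1 to the remaining weights, absorbing the rescaling into the $\varphi_j$. Until the last step, we take $F$ to be real valued and $x$ to be near the origin. The notation $X\lesssim Y$ means $X\le CY$. The constants $C$, and the size of the neighborhood of the origin, may depend on $h$, $L$ and the $w_j$. They do not depend on $b$, the $\varphi_j$ or $x$.

*The attacks.* We use a finite list of attacks. Attack $a$ has a feature set $K_a$, an open set $U_a\subset\mathbb R^{K_a}$ and a linear map $A_a$. There are two kinds.

- The *attack on hypothesis $j$* has $K_a=L\cup I_j$ and $A_ax=x-(w_j\cdot x)v_j$. Its set $U_a$ is the $\epsilon$-neighborhood of the segment $[-v_j,v_j]$.
- For each nonempty $I$ with $|I|\le2\log_2h$, there is a *plain attack* with $K_a=L\cup I$ and $A_ax=x$. Its set $U_a$ is the ball of radius $\epsilon$ about $0$.

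Let $Z_a$ have a smooth density on $\mathbb R^{K_a}$ that is bounded below by a positive constant on $U_a$ and is supported within distance $\epsilon$ of $U_a$. Then $X_a=A_ax+Z_a$ is always an $l$-corruption of $x$. For each attack $a$ and hypothesis $i$, one of three cases holds.

1. If $a$ is the attack on $i$, then $w_i\cdot X_a=w_i\cdot Z_a$, which does not depend on $x$.
2. If $w_i|_{K_a}=0$, then $w_i\cdot X_a=w_i\cdot x$. We say that $a$ *misses* $i$.
3. Otherwise $w_i\cdot Z_a$ has a smooth density. By Lemma 1(i), we can fix $\epsilon$ so that all these densities have compact support in $(-1,1)$. The variable $w_i\cdot X_a$ is a translate by $O(|x|)$, so it also lies in $(-1,1)$ for small $x$.

Let $p_j$ be the orthogonal projection of $\varphi_j$ in $L^2[-1,1]$ onto polynomials of degree less than $h$. Put $g_j=\varphi_j-p_j$ on all of $\mathbb R$. The projection has a bounded kernel and fixes these polynomials, so $\|g_j\|_1\lesssim\rho(\varphi_j)$. Define
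$$P(x)=b+\sum_jp_j(w_j\cdot x),\qquad N(x)=\sum_a\mathbb E\,|F(X_a)|,$$
and let $\|P\|$ be the sum of the absolute values of the nonconstant coefficients of $P$.

*Step 1: $\|g_j\|_1\lesssim N(x)$ for every $j$.* Let $a$ be the attack on $j$, and put $f(z)=F(A_ax+z)$ for $z\in\mathbb R^{K_a}$. Collect the hypotheses whose weights on $K_a$ are nonzero multiples of $w_j|_{K_a}$. By Lemma 1, their sum is $\psi(w_j\cdot z)$, where
$$\psi(t)=\varphi_j(t)+\sum_i\varphi_i(\beta_it+w_i\cdot A_ax).$$
Here the sum is over certain $i<j$, and $\beta_i=w_i\cdot v_j$ satisfies $0<|\beta_i|<1$.

For each hypothesis $i$ that was not collected, choose a direction $\xi\in\mathbb R^{K_a}$ with $w_i\cdot\xi=0$ and $w_j\cdot\xi=1$. Add copies of $v_j$ to obtain $h$ directions $\xi_1,\dots,\xi_h$. Differencing along them removes $b$ and all uncollected hypotheses:
$$\Delta_{\tau\xi_1}\cdots\Delta_{\tau\xi_h}f(z)=(\Delta_\tau^h\psi)(w_j\cdot z).$$

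Integrate the absolute value over the $\epsilon/2$-neighborhood of $[-v_j,v_j]$. For $\tau$ at most a small fixed $\tau_0$, the left side evaluates $f$ only in $U_a$. For $|t|\le1$, the slice $w_j\cdot z=t$ of this neighborhood contains a relative ball of radius $\epsilon/2$ about $tv_j$. Therefore
$$\|\Delta_\tau^h\psi\|_1\lesssim\int_{U_a}|f|\lesssim N(x),$$
and (3) gives $\rho(\psi)\lesssim N(x)$.

For small $x$, each map $t\mapsto\beta_it+w_i\cdot A_ax$ sends $[-1,1]$ into itself. Hence $\rho(\varphi_j)\le\rho(\psi)+\sum_i\rho(\varphi_i)/|\beta_i|$. Since only indices $i<j$ occur, induction on $j$ completes the step.

*Step 2: $\|P\|\lesssim N(x)$.* Let $Z_a'$ be an independent copy of $Z_a$, and define
$$\nu_x(P)=\sum_{a\text{ plain}}\mathbb E\,|P(x+Z_a)-P(x+Z_a')|.$$
With the weights fixed, the possible polynomials $P$ form a finite dimensional vector space. By Lemma 2, the seminorm $\nu_0$ vanishes only on constants, so $\|P\|\lesssim\nu_0(P)$. Also $|\nu_x(P)-\nu_0(P)|\lesssim|x|\,\|P\|$. It follows that $\|P\|\lesssim\nu_x(P)$ for small $x$.

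Now substitute $P(x)=F(x)-\sum_ig_i(w_i\cdot x)$ into $\nu_x$. The missed hypotheses cancel in each difference, and all others are in case 3. Therefore $\nu_x(P)\lesssim N(x)+\sum_i\|g_i\|_1\lesssim N(x)$.

*Step 3: the network $G$.* Define
$$G(x)=\sum_a\Big[\mathbb E\,P(Z_a)+\sum_{i\text{ not missed by }a}\mathbb E\,g_i(w_i\cdot Z_a)+\sum_{i\text{ missed by }a}g_i(w_i\cdot x)\Big].$$
Every $K_a$ contains $L$, so $G$ has the required form.

Compare $G(x)$ with $\sum_a\mathbb E\,F(X_a)$ term by term. In cases 1 and 2 the terms are equal. In case 3 a smooth density is translated by $O(|x|)$ within $[-1,1]$, which changes the term by $O(|x|\,\|g_i\|_1)$. The polynomial terms differ by $O(|x|\,\|P\|)$. By Steps 1 and 2, there is an $\eta>0$, independent of $b$ and the $\varphi_j$, such that
$$\Big|G(x)-\sum_a\mathbb E\,F(X_a)\Big|\le\tfrac12N(x)\qquad\text{whenever }|x|\le\eta.$$
If $F$ is positive on all $l$-corruptions of such an $x$, then $\sum_a\mathbb E\,F(X_a)=N(x)>0$. Hence $G(x)>0$.

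*Step 4: many labels and general $D$.* The map from $(b,\varphi_1,\varphi_2,\dots)$ to $G$ is linear. Apply it to the score of each label. If $x$ is $l$-stable with prediction $y$ and $|x|\le\eta$, then Step 3 applied to $F_y-F_{y'}$ gives $G_y(x)>G_{y'}(x)$ for every $y'\ne y$.

Finally, choose $T>0$ with $|x|\le T\eta$ on $D$. The network $x\mapsto F(Tx)$ has the same weights, with activations $t\mapsto\varphi_j(Tt)$, so the same $\eta$ works for it. Scaling maps $l$-corruptions to $l$-corruptions. If $\widetilde G$ is the result for this network, then $G(x)=\widetilde G(x/T)$ proves the theorem. $\square$

### 3.3 The Limit on Tolerance

It remains to choose $L$. Define
$$B(k)=\frac nk\Big(1+\max\Big\{0,\ln\frac{hk}n\Big\}\Big)+1.$$
The next lemma is the standard bound for hypergraph transversals [17].

**Lemma 3.** *Given $h$ hypotheses, some set of at most $B(k)$ features meets every hypothesis that uses at least $k$ features.*

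**Proof:** Draw $t=\lceil(n/k)\max\{0,\ln(hk/n)\}\rceil$ features independently and uniformly. The expected number of these hypotheses that are missed is at most $he^{-kt/n}\le n/k$. Take an outcome that misses at most $n/k$, and add one feature from each missed hypothesis. $\square$

**Corollary 1.** *Let $F$ have $h\ge2$ hypotheses and assume $l\ge B(k)+2\log_2h$.*

*(i) For every data distribution and $\delta>0$, there is a network with at most $h$ hypotheses, each using fewer than $k$ features, whose error without corruption is at most $\delta$ plus the error of $F$ under worst case $l$-corruptions.*

*(ii) If every hypothesis of $F$ uses at least $k$ features, then $F$ does not tolerate $l$ corrupt features.*

**Proof:** Apply Theorem 1 with the set from Lemma 3. For (i), let $D$ be a ball of probability at least $1-\delta$. For (ii), let $D$ consist of any two $l$-stable instances. The network $G$ is constant, so they have the same prediction. $\square$

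When $l\ge4\log_2h+2$, the condition holds with $k=\lceil(2n/l)(1+\ln h)\rceil$, provided this is at most $n$. In the remaining cases $(n/l)\log h=\Omega(n)$. Thus hypotheses with $O((n/l)\log h)$ features always suffice in (i). For networks with one hidden layer, this proves the connection suggested in [1], with subspace hypotheses that cast real valued votes.

## 4 Paired Hyperplane Generation

In this section, we build votes that remain correct when most hypotheses are corrupt. The idea is visible for $k=2$. Suppose every feature of an uncorrupted instance equals the label. For each pair of features $a<b$, use the two hyperplanes $x_a\pm2(x_a-x_b)$. Corrupting just one of the two features moves these expressions in opposite directions, so at least one vote stays correct. The pair is lost only if both features are corrupt. The majority is therefore correct for every $l<n/2$, while counting corrupt hypotheses gives only about $0.29n$.

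For general $k\ge2$, fix real numbers $\alpha_1,\dots,\alpha_n$ that are algebraically independent over $\mathbb Q$. For a polynomial $p$ of degree at most $k-2$, let
$$x(p)=(p(\alpha_1),\dots,p(\alpha_n)),$$
and let $s(p)$ be the coefficient of $t^{k-2}$ in $p$. The *sign problem* consists of all instances $x(p)$ with $s(p)\ne0$, labeled by the sign of $s(p)$.

For a nonempty feature set $S$, define $c_S\in\mathbb R^S$ by $c_S[a]=\prod_{i\in S\setminus\{a\}}(\alpha_a-\alpha_i)^{-1}$. For $|S|=k$, also put $u_S=c_{S\setminus\{\max S\}}$. Lagrange interpolation gives, for $|S|=k$,
$$u_S\cdot x(p)=s(p),\qquad c_S\cdot x(p)=0.$$
Thus $u_S$ computes the answer and $c_S$ is a consistency check. The *pair on $S$* consists of the two hyperplanes with weights $u_S\pm Mc_S$. For large $M$ both use exactly $k$ features. Both are correct on every uncorrupted instance.

Given a corruption $z$, call $S$ *uncorrupt* if it misses the support of $z$. Call $S$ *fooled* if it meets the support and $M|c_S\cdot z|\le|u_S\cdot z|$. If both hyperplanes on $S$ are wrong on an instance with label $y$, then $y(u_S\pm Mc_S)\cdot z<0$ for both signs, so $S$ is fooled. For any vote made of pairs, it follows that
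$$\text{correct votes}-\text{incorrect votes}\ \ge\ 2\,(\text{uncorrupt sets}-\text{fooled sets}).\tag{4}$$

**Lemma 4.** *For sufficiently large $M$, every $z$ with $\|z\|_0\le l$ fools at most $\binom{l+k-2}{k}$ sets of size $k$.*

**Proof:** For a feature set $I$, let $f_I(t)=\prod_{i\in I}(t-\alpha_i)^{-1}$. Let $Q(a,b)$ be the largest number of sets of size $a$ whose functions $f_I$ span a space of dimension at most $b$. Then $Q(a,0)=0$, and $Q(0,b)=1$ for $b\ge1$.

For $a,b\ge1$, take such a family and an element $i$ of one of its sets. The sets without $i$ span dimension at most $b-1$, since their functions have no pole at $\alpha_i$. For the sets with $i$, multiplication by $t-\alpha_i$ deletes $i$ and preserves dimension. Hence $Q(a,b)\le Q(a,b-1)+Q(a-1,b)$. By induction, $Q(a,b)\le\binom{a+b-1}{a}$ whenever $a+b\ge1$.

Now fix a nonempty set $J$ of size $j\le k$. Let $I_1,\dots,I_j$ be sets of size $k-j$, disjoint from $J$, whose functions are linearly independent. The determinant of the matrix $(f_{I_b}(t_a))_{b\le j,\,a\in J}$ is a nonzero rational function of the $t_a$, with coefficients in $\mathbb Q(\alpha_i:i\notin J)$. By algebraic independence, it is nonzero at $t_a=\alpha_a$.

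For $a\in J$ we have $c_{I\cup J}[a]=c_J[a]f_I(\alpha_a)$. The vectors $c_{I_b\cup J}|_J$ therefore form a basis of $\mathbb R^J$. For large $M$, every nonzero $z'\in\mathbb R^J$ then satisfies
$$M|c_{I_b\cup J}\cdot z'|>|u_{I_b\cup J}\cdot z'|\quad\text{for some }b.$$
There are finitely many choices of $J,I_1,\dots,I_j$, so one $M$ works for all of them.

Consider the fooled sets $I\cup J$ that meet the support of $z$ exactly in $J$. Taking $z'=z|_J$ shows that their functions $f_I$ span dimension at most $j-1$. There are thus at most $Q(k-j,j-1)\le\binom{k-2}{k-j}$ of them. Summing over $J$ gives at most $\sum_j\binom lj\binom{k-2}{k-j}=\binom{l+k-2}{k}$. $\square$

We fix such an $M$ for the rest of the paper.

**Theorem 2.** *Let $k\ge2$ and $l\ge1$. If $n\ge2l+k-1$, the majority vote of the pairs on all $k$-subsets is correct on every $l$-corruption of every instance of the sign problem. If $k\le n<2l+k-1$, no classifier has this property.*

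**Proof:** In the first case there are at least $\binom{n-l}k\ge\binom{l+k-1}k>\binom{l+k-2}k$ uncorrupt sets, so Lemma 4 and (4) apply. For the second case, let $p=\prod_{i\le k-2}(t-\alpha_i)$. The instances $x(p)$ and $x(-p)$ have opposite labels and differ in $n-k+2\le2l$ features. They therefore have a common $l$-corruption. $\square$

For example, with $n=900$ and $k=100$, this vote tolerates 400 corrupt features. Counting corrupt hypotheses certifies 5.

## 5 Decreasing the Number of Hyperplanes

Using every $k$-subset is expensive, so we sample. The adversary chooses $z$ after seeing the sample, but it has only $l$ real parameters to adjust. The next lemma shows that this advantage is small.

**Lemma 5.** *Let $k\ge2$, $l\ge1$, $n\ge3l+k$ and*
$$m\ge100\,\frac lq\,\ln\frac n{lq}.$$
*There is a list $S_1,\dots,S_m$ of $k$-subsets in which, for every $z$ with $\|z\|_0\le l$, the uncorrupt sets outnumber the fooled sets by more than $l$.*

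**Proof:** Draw the sets independently and uniformly. For a fixed $z$, each is uncorrupt with probability at least $q$. By Lemma 4, each is fooled with probability at most $q/4$, because
$$\binom{l+k-2}k\Big/\binom{n-l}k\le\prod_{i=1}^k\frac{l-2+i}{2l+i}\le\frac14.$$

Suppose some $z$ violates the conclusion. It is nonzero since $m>l$. Let $J$ be its support, and scale $z$ so that $|z_a|\ge1$ on $J$. For each fooled $S_i$, choose $\sigma_i=\pm1$ with $\sigma_iu_{S_i}\cdot z\ge0$. Consider the polyhedron of points $z'\in\mathbb R^J$ satisfying
$$\operatorname{sign}(z_a)\,z'_a\ge1\quad(a\in J),\qquad(\sigma_iu_{S_i}\pm Mc_{S_i})\cdot z'\ge0\quad(S_i\text{ fooled by }z,\text{ both signs}).$$
It contains $z$. Each of its points has support $J$ and fools every listed set that $z$ fools, so each is also a violation.

Let $z^*$ be its point of minimum norm. By the optimality conditions and Carathéodory's theorem, $z^*$ is a nonnegative combination of the normals of at most $l$ tight constraints. It therefore remains the point of minimum norm if we keep the constraints of the first kind and only a suitable $l$ or fewer of the second kind.

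Thus $z^*$ is described by a signed support and at most $l$ of $4m$ possible constraints. There are at most $(2en/l)^l(4em/l)^l$ descriptions. Fix one, and condition on the at most $l$ sampled sets that it names. This determines $z^*$, if the described polyhedron is nonempty.

Among the other sampled sets, let $Y$ be the number that are uncorrupt for $z^*$ minus the number that are fooled. A violation requires $Y\le2l$. By independence,
$$\Pr[Y\le2l]\le4^l\,\mathbb E\,2^{-Y}\le4^l(1-q/2+q/4)^{m-l}.$$
The probability of any violation is therefore at most $(32e^2nm/l^2)^le^{-q(m-l)/4}$.

Put $t=qm/l$, so that $t\ge100\ln(n/(lq))\ge100$. The logarithm of this bound, divided by $l$, is at most $6+t/100+\ln t-(t-1)/4$. This is negative, so a suitable list exists. $\square$

**Theorem 3.** *In the range (2), the largest number of corrupt features tolerated by a network with at most $h$ hypotheses, each using at least $k$ features, is*
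$$(1+o(1))\,\frac nk\,\ln\frac{hk}n.$$
*This value is attained by an unweighted majority vote of hyperplanes that each use exactly $k$ features. The vote is stable and correct on every instance of the sign problem.*

**Proof:** By Corollary 1, the tolerance is less than $B(k)+2\log_2h$. Since $\ln h=\lambda+\ln(n/k)$ and $n/k\to\infty$, this is $(1+o(1))\lambda n/k$.

For the other direction, fix $\epsilon\in(0,1)$ and let $l=\lfloor(1-\epsilon)\lambda n/k\rfloor$. Then $l=o(n)$, so eventually $n\ge3l+k$. Eventually we also have $n/l\le k$ and, by (1), $1/q\le e^{(1-\epsilon/2)\lambda}$. Lemma 5 therefore applies with
$$m=O\Big(\frac nk\,\lambda\,e^{(1-\epsilon/2)\lambda}(\ln k+\lambda)\Big)=o\Big(\frac nke^\lambda\Big)=o(h).$$
By (4), the $2m\le h$ hyperplanes on these sets give the correct majority on every $l$-corruption. $\square$

## 6 Target Functions That Need Many Hypotheses

Theorem 3 requires each hypothesis to use at least $k$ features. In this section, we show that the data can force the same limit when hypotheses may use any number of features. We assume $k\ge3$.

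Our first example is a pair of degenerate Gaussians. Choose $y=\pm1$ uniformly and take the instance $x(p)$ with
$$p(t)=yt^{k-2}+\sigma\sum_{a=0}^{k-3}\gamma_at^a,$$
where the $\gamma_a$ are independent standard normal variables. These instances belong to the sign problem, so the vote of Theorem 3 has zero error for every $\sigma>0$. With slightly more corruption and large $\sigma$, no rule for combining $h$ hyperplanes does much better than guessing.

**Theorem 4.** *Assume $l\ge B(k-1)$. On this distribution, every classifier that is a function of the votes of $h$ hyperplanes has error at least $1/2-Ch/\sigma$ under worst case $l$-corruptions. The constant $C$ depends only on $n$, $k$ and the $\alpha_i$.*

**Proof:** By Lemma 3, choose a set $L$ of at most $l$ features that meets every hyperplane using at least $k-1$ features. Choose $z\in\mathbb R^L$ with $w\cdot z\ne0$ for every hyperplane that meets $L$. Adding a large enough multiple of $z$ makes each of these vote $\operatorname{sign}(w\cdot z)$. The prediction then depends only on the remaining hyperplanes, which each use at most $k-2$ features.

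Couple the two classes as $x_\pm=\pm\mu+\sigma g$, where $\mu=x(t^{k-2})$ and $g=x(\sum_a\gamma_at^a)$. Vandermonde matrices are invertible, so there is a $c>0$ such that $w\cdot g$ has standard deviation at least $c|w|$ whenever $\|w\|_0\le k-2$. A hyperplane with such a nonzero weight separates $x_+$ from $x_-$ only if $\sigma w\cdot g$ falls in a fixed interval of length $2|w\cdot\mu|$. This has probability at most $C/\sigma$. If no remaining hyperplane separates them, one of the two is misclassified after the attack. $\square$

Our second example applies to all networks. For each set $T$ of $k-2$ features, let $p_T=\prod_{i\in T}(t-\alpha_i)$. The *parity problem* has an instance $x_{\mathcal T}=x(\sum_{T\in\mathcal T}p_T)$ for each family $\mathcal T$ of such sets, with label $(-1)^{|\mathcal T|}$. Since $u_S\cdot x_{\mathcal T}=|\mathcal T|$, the label is well defined, and one hypothesis solves the problem when there is no corruption.

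**Theorem 5.** *In the range (2), the largest $l$ for which some network with at most $h$ hypotheses is correct on all $l$-corruptions of all instances of the parity problem is $(1+o(1))(n/k)\ln(hk/n)$.*

**Proof:** For the upper bound, we use a pairing in the style of the parity bound of Minsky and Papert [18]. Let $g$ depend on at most $k-2$ features, and let $T$ contain them. Adding $T$ to a family or removing it changes the label but not the value of $g$. Therefore
$$\sum_{\mathcal T}(-1)^{|\mathcal T|}g(x_{\mathcal T})=0.\tag{5}$$
No sum of such functions can have the correct strict sign on every instance. Theorem 1 and Lemma 3 now give $l<B(k-1)+2\log_2h=(1+o(1))\lambda n/k$.

For the lower bound, take $l$ and $S_1,\dots,S_m$ as in the proof of Theorem 3. Choose real $M_1,\dots,M_m$ that are algebraically independent over $\mathbb Q(\alpha_1,\dots,\alpha_n)$. Let $\varphi(t)=(-1)^t$ for integer $t$ and $\varphi(t)=0$ otherwise. Define
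$$F(x)=\sum_{i=1}^m\varphi\big((u_{S_i}+M_ic_{S_i})\cdot x\big).$$

Under a corruption $z$, every uncorrupt set votes correctly. A set $S_i$ that is neither uncorrupt nor fooled has $c_{S_i}\cdot z\ne0$. If its vote is nonzero, then $(u_{S_i}+M_ic_{S_i})\cdot z$ is an integer. Hence $M_i$ lies in the field generated by the $\alpha_a$ and the entries of $z$. That field has transcendence degree at most $l$ over $\mathbb Q(\alpha_1,\dots,\alpha_n)$, so this happens for at most $l$ indices. By Lemma 5, the correct votes outnumber the incorrect ones. $\square$

On this problem, the error bound of [1] cannot certify zero error beyond $(\ln2)n/(k-1)$, whatever subsets and basic hypotheses are chosen. Suppose $h'$ hypotheses use at least $k-1$ features. By (5), some instance has margin at most $h'$. By (1), some set of $l$ features corrupts at least $(1-e^{-l(k-1)/n})h'$ hypotheses. The bound needs the margin to exceed twice this number, which forces $l<(\ln2)n/(k-1)$.

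## 7 Future Work

The paired hyperplanes gain their advantage from linear relations among the features, so they do not give a general transformation of learning algorithms as the methods of [1] do. The relations need not be exact. Inequality (4) survives any additional noise that moves each hyperplane's value by less than $|s(p)|$. However, we have not bounded $M$, and it would be useful to know how much of the logarithmic gain remains under substantial noise.

Theorem 1 relies on the adversary's freedom to use very large values, and it does not apply when corrupt features must stay in a fixed range. It is also natural to ask for a version in which each hypothesis depends on several linear forms. Our attack fixes the distribution of one form exactly while keeping the others in a controlled interval, and hypotheses that share forms would need a different argument.

## 8 Conclusion

Counting corrupt hypotheses limits a subspace vote to $(\ln2)n/k$ corrupt features, but overlapping hyperplanes cannot always be made to fail together. In the range (2), a majority vote of $h$ hyperplanes can tolerate $(1+o(1))(n/k)\ln(hk/n)$ corrupt features. No choice of weights or activation functions improves on this, because every resistant network with one hidden layer reduces to a weighted vote of its hypotheses that use few features.
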